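# THE BEST GUARANTEE OF AN INDEX POLICY FOR SINGLE-PLAY DISCOUNTED BANDITS WITH INDEPENDENTLY AVAILABLE ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayanik, Powell, and Yamazaki showed that no index policy is optimal when the arms of a discounted bandit are intermittently available. We determine how close to optimal an index policy can be. We assume one play per period, nonnegative rewards, and no rewards from passive arms. Each arm is available with a constant probability of at least $\theta$, independently across arms and periods. The largest fraction of the optimal value that index policies can guarantee for all discount factors is then exactly $1/H(\theta)$, where
$$H(\theta)=\sum_{i=1}^{\infty}\frac{\theta(1-\theta)^{i-1}}{1-(1-\theta)^{i}}=\ln(1/\theta)+O(1).$$
A new index achieves this fraction for every discount factor and any number of arms. A family of examples shows that no index does better as the discount factor tends to one. In the same limit, the Whittle index guarantees at most $\theta$. If an arm's probability of availability may depend on its current state, the best fraction is of order $\sqrt\theta$, and the new index attains that order.

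*Key words and phrases.* Multi-armed bandit problems, availability constraints, Gittins index, Whittle index, worst-case analysis.

## 1. Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses one of several Markov chains, collects a reward from it, and lets it make a transition. Gittins and Jones [4] proved that the discounted problem is solved by an index policy. Each arm is given a number computed from that arm alone, and an arm with the largest number is played.

Dayanik, Powell, and Yamazaki [2] asked what remains of this result when arms are sometimes unavailable. They derived the index of Whittle [12] for this problem. They showed that an optimal index would have to be a monotone transformation of it, and gave an example in which it is not optimal. Hence no index policy is optimal, and none dominates the Whittle index policy on every instance.

This leaves open how much an index policy must lose, and whether the Whittle index loses the least. We study these questions for two problems, both with one play per period, nonnegative rewards, and no passive rewards.

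**Problem C.** *Arm $n$ is available with a constant probability $\theta_n\ge\theta$, independently across arms and periods.*

**Problem S.** *Given the past, the arms are available independently, and arm $n$ is available with a probability $\theta_n(x)\ge\theta$ that depends on its current state $x$.*

Problem C has the form of availability used in Corollary 4.3 and Section 8 of [2]. We show that its best guarantee over all discount factors is exactly $1/H(\theta)$. The Whittle index guarantees at most $\theta$. Thus a loss factor of at least $1/\theta$ can be reduced to at most $1+\ln(1/\theta)$, but not below $\ln(1/\theta)$. The best index, which we call the *delay index*, differs from the Whittle index in one exponent. For Problem S, the best guarantee lies between $\sqrt\theta/3$ and $64\sqrt\theta$.

The closest earlier work is [2]. Its nonexistence theorem, like that of Banks and Sundaram [1] for switching costs, does not quantify the loss. Mehta et al. [9] and Kaza et al. [8] extended the model to hidden states. They established indexability under structural conditions and assessed the Whittle index policy numerically. Ghosh et al. [3] showed that this policy can lose an unbounded factor on indexable restless bandits of a different kind. Guha et al. [6] obtained constant-factor guarantees from an index related to Whittle's, for other restless bandits under the average-reward criterion. Glazebrook and Wilkinson [5] gave additive bounds for parallel machines. Niño-Mora [10] surveys the area.

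We know of no earlier guarantee for Problems C and S that is uniform in both the discount factor and the number of arms, nor of a quantitative bound valid for every index. Our proofs use Whittle's formula for the value of a classical bandit [11] and Weber's prevailing charges [13].

Section 2 gives the model, and Section 3 defines the two indices. Section 4 contains the guarantees of the delay index. Sections 5 and 6 contain the matching examples for Problems C and S. Section 7 concludes. The proofs are in the appendix.

## 2. Model

There are $N<\infty$ arms. Arm $n$ has a finite state space $\mathcal X_n$, a transition matrix $p^{(n)}$, a reward function $r_n\ge0$, and availability probabilities $\theta_n(\cdot)\in[\theta,1]$. Here $0<\theta\le1$, and we write $q=1-\theta$.

In period $t=0,1,\dots$, given the past, the arms are available independently with probabilities $\theta_n(X_n(t))$. The decision maker sees which arms are available and plays one of them, if there is one. The played arm pays $r_n(X_n(t))$ and moves according to $p^{(n)}$. The other arms neither pay nor move. As in [2], idling can be permitted by adding an always available arm with zero reward.

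For a discount factor $0<\gamma<1$, the normalized value of a policy $\pi$ is
$$J^\pi(x)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\,(\text{reward in period }t)\ \Big|\ X(0)=x\Big],$$
and $J^*=\sup_\pi J^\pi$. Availability in period $0$ is random, as in every other period.

**Definition 2.1 (Index policy).** *An index $I$ assigns a real number to every state of every arm. The number may depend on the full description of that arm, on $\gamma$, and on $\theta$. It may not depend on the arm's label, on the other arms, or on time. The index policy plays an available arm of largest index. Ties are broken uniformly at random, as in [2]. Its value is denoted by $J^I$.*

No monotonicity, continuity, or scale invariance is required of $I$.

**Definition 2.2 (Guarantee).** *The guarantee $\rho_C(I;\theta,\gamma)$ is the infimum of $J^I(x)/J^*(x)$ over all instances of Problem C and all $x$ with $J^*(x)>0$. The guarantee $\rho_S(I;\theta,\gamma)$ is defined likewise for Problem S.*

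Put $\sigma_i=1-q^i$, with the convention $0^0=1$. Our two constants are
$$H(\theta)=\sum_{i\ge1}\frac{\sigma_i-\sigma_{i-1}}{\sigma_i},\qquad \Lambda(\theta)=\sum_{i\ge1}q^{i(i-1)/2}.$$
They satisfy
$$\ln\frac1\theta\le H(\theta)\le1+\ln\frac1\theta,\qquad \Lambda(\theta)\le1+\sqrt{\frac{\pi}{2\theta}}\le\frac3{\sqrt\theta}.\tag{1}$$
The lower bound on $H$ follows from $\sigma_i\le i\theta$. The upper bounds follow by comparing the terms with $i\ge2$ to $\int_\theta^1ds/s$ and $\int_0^\infty e^{-\theta s^2/2}ds$, respectively.

## 3. The Whittle index and the delay index

**3.1. Definitions.** Fix an arm that is in state $x$ and available at time $0$, and play it whenever it is available. Let $0=t_0<t_1<\cdots$ be the times of its plays, and let $\xi_k$ be its state at time $t_k$. Let $\tau$ range over the stopping times of $(\xi_k,t_k)_{k\ge0}$ with values in $\{1,2,\dots,\infty\}$. Without passive rewards, the Whittle index of [2, Proposition 4.2] can be written as
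$$W(x)=\sup_\tau\frac{\mathbb E\sum_{k<\tau}\gamma^{t_k}r(\xi_k)}{\mathbb E\sum_{k<\tau}\gamma^{t_k}}.\tag{2}$$

**Definition 3.1 (Delay index).** *The delay index of the arm in state $x$ is*
$$D(x)=\sup_\tau\frac{\mathbb E\sum_{k<\tau}\gamma^{t_k}r(\xi_k)}{\mathbb E\sum_{k<\tau}\gamma^{k}}.\tag{3}$$

We have $r\le D\le W$, and both indices equal the Gittins index for an arm that is always available.

The Whittle index compares the arm with a competitor that pays a constant amount in each period. The delay index compares it with a competitor that pays only after a very long run of plays. Each play of our arm postpones that payment by one period, whenever the play takes place. So $\tau$ plays cost a fraction $1-\gamma^\tau$ of the competitor's value, which explains the denominator in (3).

**3.2. Classical bandits.** Consider independent, always available Markov arms with countable state spaces and bounded nonnegative rewards. Let $R^n_k$ and $\Gamma^n_k$ be the reward and the Gittins index of arm $n$ after $k$ plays. The index is normalized so that a constant reward equals its own index. Put
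$$c^n_k=\min_{i\le k}\Gamma^n_i,\qquad \tau_n(\lambda)=\inf\{k\ge0:\Gamma^n_k\le\lambda\}.$$
We use three known facts.

**(F1)** It is optimal to play any arm of largest Gittins index [4].

**(F2)** The normalized optimal value is $\int_0^\infty\big(1-\prod_n\mathbb E\gamma^{\tau_n(\lambda)}\big)d\lambda$ [11].

**(F3)** For every stopping time $\tau$ of arm $n$, $\ \mathbb E\sum_{k<\tau}\gamma^kR^n_k\le\mathbb E\sum_{k<\tau}\gamma^kc^n_k$ [13].

**3.3. An auxiliary bandit.** With each of our arms we associate an always available *auxiliary arm*. Its states are the pairs $(x,w)$ with $w\in\{0,1,\dots\}$, and its reward is $\gamma^wr(x)$. When played, it draws $x'$ from $p_{x\cdot}$ and moves to $(x',w+G)$, where $G$ is geometric on $\{0,1,\dots\}$ with success probability $\theta(x')$.

Started at $(x,0)$, this chain has the law of $(\xi_k,t_k-k)_{k\ge0}$. Its Gittins index at $(x,w)$ is therefore $\gamma^wD(x)$.

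Let $\Psi(x,w)$ be the normalized optimal value of the classical bandit formed by the $N$ auxiliary arms. Define
$$\Phi(x)=\mathbb E\,\Psi\big(x,(G_1,\dots,G_N)\big),$$
where the $G_n$ are independent and geometric with success probabilities $\theta_n(x_n)$.

**Remark 3.1.** Setting the auxiliary reward to zero for $w>\bar w$ changes $D$ by at most $\gamma^{\bar w}\max r$ and leaves a finite chain. Thus $D$ can be computed to any accuracy, one arm at a time, by the restart-in method of Katehakis and Veinott [7].

## 4. The guarantee of the delay index policy

We compare both the delay index policy and the optimal policy with the auxiliary bandit.

**Proposition 4.1.** *In Problems C and S, $J^D\ge\Phi$.*

**Proposition 4.2.** *In Problem C, $J^*\le H(\theta)\Phi$. In Problem S, $J^*\le\Lambda(\theta)\Phi$.*

The proof of Proposition 4.2 replaces discounting by random deletion of arms. At each level of the prevailing charge, the optimal value is bounded by the expected number of certain deletions. The auxiliary value is at least the probability that one of them occurs. The constants $H(\theta)$ and $\Lambda(\theta)$ bound the ratio of these two quantities.

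**Corollary 4.1.** *For all $0<\theta\le1$ and $0<\gamma<1$,*
$$\rho_C(D;\theta,\gamma)\ge1/H(\theta),\qquad\rho_S(D;\theta,\gamma)\ge1/\Lambda(\theta).$$

## 5. The best guarantee for Problem C

**5.1. A bound for every index.** Our examples use two deterministic chains. A *blocking arm* pays nothing until it has been played many times. A *growing arm* pays a geometrically increasing reward. The growth rate is chosen so that, for $\gamma$ near one, many growing arms together are worth about $H(\theta)$ times as much as a single one.

Any index has a highest reward level at which it ranks a growing arm below a given blocking arm. We start several growing arms at that level, where the blocking arms keep them from being played. We start one more slightly above it. This arm interrupts the blocking arms often enough to destroy their value. The index policy is left with the value of one growing arm.

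**Proposition 5.1.** *For every $0<\theta<1$,*
$$\limsup_{\gamma\uparrow1}\ \sup_I\rho_C(I;\theta,\gamma)\le1/H(\theta).$$
*This remains true if every arm is required to have deterministic transitions and availability probability exactly $\theta$.*

Corollary 4.1 and Proposition 5.1 give our main result. The case $\theta=1$ follows from $H(1)=1$.

**Theorem 5.1.** *For every $0<\theta\le1$,*
$$\inf_{0<\gamma<1}\rho_C(D;\theta,\gamma)=\inf_{0<\gamma<1}\sup_I\rho_C(I;\theta,\gamma)=\lim_{\gamma\uparrow1}\sup_I\rho_C(I;\theta,\gamma)=\frac1{H(\theta)}.$$

**5.2. Comparison with the Whittle index.** For $\theta<1$ we have $H(\theta)<1/\theta$, because $\sigma_i>\theta$ for $i\ge2$. The next result therefore shows that the Whittle index does not attain the bound of Theorem 5.1 for any $\theta<1$.

**Proposition 5.2.** *For every $0<\theta<1$, $\ \limsup_{\gamma\uparrow1}\rho_C(W;\theta,\gamma)\le\theta$. Two arms, one of them always available, suffice.*

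| $\theta$ | 0.9 | 0.7 | 0.5 | 0.3 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|
| Whittle index, at most | 0.900 | 0.700 | 0.500 | 0.300 | 0.100 | 0.010 |
| Delay index, $1/H(\theta)$ | 0.908 | 0.756 | 0.622 | 0.491 | 0.332 | 0.192 |

TABLE 1. Guarantees over all discount factors in Problem C. The value $H(1/2)=\sum_{i\ge1}(2^i-1)^{-1}$ is the Erdős–Borwein constant.

## 6. The best guarantee for Problem S

When availability depends on the state, an arm may need few periods for a long time and then need every period for a short time. About $\theta^{-1/2}$ such arms can be run together if their busy phases come at different times. An index policy that is offered many copies of its favorite type starts only that type, and the busy phases collide.

**Proposition 6.1.** *For every $0<\theta\le1$, $\ \limsup_{\gamma\uparrow1}\sup_I\rho_S(I;\theta,\gamma)\le64\sqrt\theta$.*

The examples have deterministic transitions, so they are also instances of Problem 1 of [2]. Together with Corollary 4.1 and (1), they give the following.

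**Theorem 6.1.** *For every $0<\theta\le1$,*
$$\frac{\sqrt\theta}3\le\inf_{0<\gamma<1}\rho_S(D;\theta,\gamma)\le\inf_{0<\gamma<1}\sup_I\rho_S(I;\theta,\gamma)\le64\sqrt\theta.$$

## 7. Conclusion

For the single-play model of Section 2, we have measured the failure of index optimality found in [2]. In the worst case over discount factors, the unavoidable loss factor is exactly $H(\theta)$ for constant availability probabilities. It is of order $\theta^{-1/2}$ for state-dependent ones. The delay index attains the first value and the second order.

Our examples have many states, rewards that grow with play, and discount factors near one. They do not conflict with the good performance that [2] reports for the Whittle index on Bernoulli arms. We have not determined the best guarantee at a fixed $\gamma$ or the sharp constant for Problem S. Multiple plays and repairable arms are not treated here.

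## Appendix A. Proofs

### A.1. Proof of Proposition 4.1

Start the auxiliary bandit at $(x,w)$. Let $Z_n=c^n_{K_n}$, where the $K_n$ are independent of each other and of the arms, and $\mathbb P\{K_n\ge k\}=\gamma^k$. Then $\mathbb P\{Z_n\le\lambda\}=\mathbb E\gamma^{\tau_n(\lambda)}$, so (F2) reads
$$\Psi(x,w)=\mathbb E\max_nZ_n.\tag{4}$$
The $Z_n$ are independent, and $0\le Z_n\le\gamma^{w_n}D_n(x_n)$. If $w_n\ge1$, lowering $w_n$ by one multiplies $Z_n$ by $1/\gamma$ in law.

The delay index policy can be implemented as follows. Before seeing availability, sort the arms by decreasing index, ordering tied arms at random. Then play the first available arm. Condition on this order, and relabel the arms so that it is $1,\dots,N$.

Fix $j$, and fix $w$ with $w_j=0$ and $w_n\ge1$ for $n<j$. Let $Z=\max_{n\ge j}Z_n$. Let $Z'$ be the corresponding maximum after auxiliary arm $j$ has made one random transition. We claim that for every constant $z\ge0$,
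$$\mathbb E\max(z,Z)\le(1-\gamma)r_j(x_j)+\mathbb E\max(z,\gamma Z').\tag{5}$$

If $z\ge D_j(x_j)$, the left side equals $z$, and (5) is clear. Otherwise, consider the classical bandit formed by auxiliary arms $j,\dots,N$ and an arm with constant reward $z$. Arm $j$ has the largest Gittins index in it. By (F1) and (4),
$$\mathbb E\max(z,Z)=(1-\gamma)r_j(x_j)+\gamma\,\mathbb E\max(z,Z'),$$
which implies (5).

Now replace $z$ in (5) by the independent variable $\max_{n<j}Z_n$, taken to be zero if $j=1$. By (4),
$$\Psi(x,w)\le(1-\gamma)r_j(x_j)+\gamma\,\mathbb E\Psi(x',w').\tag{6}$$
Here $(x',w')$ is obtained by lowering $w_n$ by one for each $n<j$, advancing auxiliary arm $j$, and leaving the arms $n>j$ unchanged. If instead all $w_n\ge1$, then $\Psi(x,w)=\gamma\Psi(x,w')$, where $w'$ lowers every coordinate by one.

Take $w=(G_1,\dots,G_N)$, and let arm $n$ be available in period $0$ exactly when $G_n=0$. Then $j$ is the arm that the policy plays, and $x'=X(1)$. Condition on which arm is played, if any, and on $X(1)$. By the memoryless property, the coordinates of $w'$ are then independent and geometric with success probabilities $\theta_n(X_n(1))$. Averaging (6) gives
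$$\Phi(x)\le\mathbb E^D\big[(1-\gamma)(\text{reward in period }0)+\gamma\Phi(X(1))\big].$$
Since $\Phi$ is bounded, iteration yields $\Phi\le J^D$. ∎

### A.2. Proof of Proposition 4.2

Let $f$ be the continuous function on $[0,1]$ with $f(0)=0$ and slope $1/\sigma_i$ on $[\sigma_{i-1},\sigma_i]$. It is increasing and concave, and $f(1)=H(\theta)$.

**Lemma A.1.** *If $0\le s\le s'\le1$ and $1-s'\le q(1-s)$, then $f(s')-f(s)\ge(s'-s)/s'$.*

*Proof.* All slopes are at least one, which settles the case $s'=1$. Otherwise $q>0$ and $\theta\le s'<1$. Write $s'=(1-u)\sigma_i+u\sigma_{i+1}$ with $i\ge1$ and $0\le u<1$, and put $s''=(1-u)\sigma_{i-1}+u\sigma_i$. Then $1-s'=q(1-s'')$, so $s\le s''<s'$. By concavity, it suffices to show that the mean slope on $[s'',s']$ is at least $1/s'$.

This interval has a piece of length $(1-u)\theta q^{i-1}$ with slope $1/\sigma_i$, and a piece of length $u\theta q^i$ with the smaller slope $1/\sigma_{i+1}$. The mean slope is therefore at least $(1-u)/\sigma_i+u/\sigma_{i+1}$. This is at least $1/s'$ by convexity of the reciprocal. □

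*Step 1: inspections.* In the Bellman equation, the value of playing an available arm depends on $X(t)$ but not on which other arms are available. So some optimal policy inspects the arms in an order determined by $X(t)$ and plays the first one it finds available. We fix such a policy.

We construct its trajectory from independent paths $(\xi^n_k,w^n_k)_{k\ge0}$ of the auxiliary arms, started at $(x_n,G_n)$. After $k$ plays, arm $n$ is in state $\xi^n_k$. An inspection of it then succeeds exactly when its total number of earlier failed inspections equals $w^n_k$. By the memoryless property, each inspection succeeds with conditional probability $\theta_n(X_n(t))$, given everything observed so far. The trajectory therefore has the correct law.

Number the plays of each arm from zero. Let $h^n_k$ be the number of periods before play $k$ of arm $n$ in which that arm is not inspected. Set $h^n_k=\infty$ if the play never occurs. The play takes place at time $k+w^n_k+h^n_k$, so
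$$J^*(x)=(1-\gamma)\sum_n\mathbb E\sum_k\gamma^{h^n_k}\gamma^kR^n_k,\qquad R^n_k=\gamma^{w^n_k}r_n(\xi^n_k).$$

*Step 2: prevailing charges.* Condition on the paths of the arms other than $n$. Then $h^n_k$ is nondecreasing in $k$ and is a function of $(\xi^n_i,w^n_i)_{i\le k}$. Apply (F3) to the stopping time $\inf\{k:\gamma^{h^n_k}\le u\}$ and integrate over $u\in(0,1)$. This shows that replacing $R^n_k$ by $c^n_k$ does not decrease the last expectation. Since $c^n_k=\int_0^\infty1_{\{k<\tau_n(\lambda)\}}d\lambda$,
$$J^*(x)\le\int_0^\infty(1-\gamma)\,\mathbb E\sum_n\sum_{k<\tau_n(\lambda)}\gamma^{k+h^n_k}\,d\lambda.$$

By (F2) and independence, $\Phi(x)=\int_0^\infty\big(1-\mathbb E\gamma^{\sum_n\tau_n(\lambda)}\big)d\lambda$. Fix $\lambda$ and write $\tau_n=\tau_n(\lambda)$. It remains to prove
$$(1-\gamma)\,\mathbb E\sum_n\sum_{k<\tau_n}\gamma^{k+h^n_k}\le C\big(1-\mathbb E\gamma^{\sum_n\tau_n}\big),\tag{7}$$
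where $C=H(\theta)$ in Problem C and $C=\Lambda(\theta)$ in Problem S.

*Step 3: deletions.* Let $w_n(t)$ be the number of failed inspections of arm $n$ before period $t$. Call arm $n$ *eligible* at $t$ if
$$\gamma^{w_n(s)}D_n(X_n(s))>\lambda\quad\text{for all }s\le t.$$
In the period of its play $k$, arm $n$ is eligible exactly when $k<\tau_n$.

Mark each period with probability $1-\gamma$, independently of everything else. At the end of a marked period in which an arm is played, *delete* that arm and all arms not inspected in that period. Deletion is permanent. It is only bookkeeping and does not affect the policy.

Let $S(t)$ be the set of eligible, undeleted arms at the start of period $t$. These sets decrease with $t$. Let $\mathcal H_t$ be generated by $X(0),\dots,X(t)$ and by the inspection results and marks before $t$. Then $S(t)$ is $\mathcal H_t$-measurable.

Say that period $t$ *scores* if it is marked and an arm of $S(t)$ is played. Let $\nu$ be the number of scoring periods. Given the paths, arm $n$ is still undeleted at its play $k$ with probability $\gamma^{k+h^n_k}$. Hence the left side of (7) equals $\mathbb E\nu$.

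The periods in which an eligible arm is played are determined by the paths, and there are at most $\sum_n\tau_n$ of them. Hence $\mathbb P\{\nu\ge1\}\le1-\mathbb E\gamma^{\sum_n\tau_n}$. So (7) will follow from
$$\mathbb E\nu\le C\,\mathbb P\{\nu\ge1\}.\tag{8}$$

*Step 4: counting the scores.* Put $d_i=q^{i(i-1)/2}$. For a set $S$ of arms, define
$$F(S)=f\Big(1-\prod_{n\in S}(1-\theta_n)\Big)\ \text{ in Problem C},\qquad F(S)=\sum_{i=1}^{|S|}d_i\ \text{ in Problem S}.$$
In both cases $F$ is increasing and $0\le F\le C$. We claim that
$$\mathbb E\big[1+F(S(t+1))\ \big|\ \mathcal H_t,\ t\text{ scores}\big]\le F(S(t)).\tag{9}$$

List the $m$ arms of $S(t)$ in the inspection order of period $t$. Let $S_i$ consist of the first $i$ of them, and let $s_i=1-\prod_{n\in S_i}\big(1-\theta_n(X_n(t))\big)$. Given $\mathcal H_t$, the $i$th of these arms is played with probability $(s_i-s_{i-1})\alpha_i$. Here $\alpha_i$ is the probability that all arms outside $S(t)$ that precede it are unavailable.

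Since $\alpha_i$ is nonincreasing, the position $\iota$ of the played arm satisfies $\mathbb P\{\iota\le i\}\ge s_i/s_m$ under the conditioning in (9). When $t$ scores, $S(t+1)\subseteq S_{\iota-1}$. The conditional expected decrease of $F$ is therefore at least
$$\sum_{i=1}^m\mathbb P\{\iota\le i\}\,\big[F(S_i)-F(S_{i-1})\big].\tag{10}$$

In Problem C, Lemma A.1 shows that (10) is at least
$$\sum_{i=1}^m\frac{s_i}{s_m}\cdot\frac{s_i-s_{i-1}}{s_i}=1.$$
In Problem S, we have $\mathbb P\{\iota\le i\}\ge s_i\ge1-q^i$, $\ \mathbb P\{\iota\le m\}=1$, and $q^id_i=d_{i+1}$. So (10) is at least $\sum_{i<m}(d_i-d_{i+1})+d_m=1$. This proves (9).

In a period that does not score, $F(S(t))$ does not increase. Hence $F(S(t))$ plus the number of scores before $t$ is a supermartingale. Given $\mathcal H_{t+1}$, the expected number of scores after period $t$ is thus at most $F(S(t+1))$.

Let $A_t$ be the event that $t$ is the first scoring period. The event that no period before $t$ scores belongs to $\mathcal H_t$, so (9) applies again and gives
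$$\mathbb E\nu\le\sum_t\mathbb E\big[1_{A_t}\big(1+F(S(t+1))\big)\big]\le\sum_t\mathbb E\big[1_{A_t}F(S(t))\big]\le C\,\mathbb P\{\nu\ge1\}.$$
This is (8). ∎

### A.3. Proof of Proposition 5.1

Write $H=H(\theta)$ and $\gamma=e^{-\varepsilon}$. Fix $0<\delta<\theta/H$. Choose $T>0$ and positive integers $P$ and $n$ such that
$$e^{-\theta T}\le\delta^2,\qquad\delta e^{P\delta}>\frac{3H}\theta,\qquad\sum_{i=1}^n\frac{\theta q^{i-1}}{1-q^i}>(1-\delta)H.$$
Put $L=\lceil T/\varepsilon\rceil$, $M=PL$, and $m=\lceil1/\varepsilon\rceil$. We show that for all sufficiently small $\varepsilon$, every index $I$ satisfies
$$\rho_C(I;\theta,\gamma)\le\frac{e^{3\delta}+2\delta}{(1-\delta)H}.\tag{11}$$
Letting $\delta\downarrow0$ then proves the proposition.

We may assume $\rho_C(I;\theta,\gamma)\ge1/H$, since otherwise (11) holds. All $o(1)$ terms refer to $\varepsilon\downarrow0$. They are uniform in $I$ and in the states and times considered. The *contribution* of an arm is its share of the normalized value. Every arm below has availability probability $\theta$.

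*Blocking arms.* The states are $b_0,\dots,b_M$. A play moves $b_j$ to $b_{j+1}$, and $b_M$ is absorbing. Put $v_j=e^{j\varepsilon/\theta}$. The reward is $v_M$ in $b_M$ and zero elsewhere. Note that $1\le v_j\le v_M=O(1)$.

If such an arm starts at $b_j$ and is played whenever available, it reaches $b_M$ after a mean time $(M-j)/\theta$. By Jensen's inequality, it contributes at least
$$\theta v_M\gamma^{(M-j)/\theta}=\theta v_j.\tag{12}$$

*Growing arms.* Put $\kappa=\theta/(1-\gamma q)$. Then $1/\kappa=1+q(1-\gamma)/\theta$, and $\ln(1/\kappa)=q\varepsilon/\theta+O(\varepsilon^2)$. The states are $u_k$ with $|k|\le K$. State $u_k$ pays $\kappa^{-k}$ and moves to $u_{\min(k+1,K)}$.

Suppose the arm starts at $u_k$ and is played independently in each period with probability $\theta z$, where $0\le z\le1$. If $K$ were infinite, its contribution would be
$$(1-\gamma)\,\theta z\,\kappa^{-k}\sum_{t\ge0}\gamma^t\big(1+zq(1-\gamma)\big)^t=\kappa^{-k}\frac{\theta z}{1-\gamma qz}.\tag{13}$$
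For finite $K$, the contribution divided by $\kappa^{-k}$ depends on $k$ and $K$ only through $K-k$. It increases to the ratio in (13) as $K-k\to\infty$.

Taking $z=1$ shows that the arm contributes at most $\kappa^{-k}$ under any policy. It contributes at least $\theta\kappa^{-k}$ if it is played whenever available. If $n$ growing arms are served in a fixed priority order, the $i$th has $z=q^{i-1}$.

For each small $\varepsilon$, we can therefore choose $K$, independently of $I$, so large that $\kappa^K<\delta$ and the following holds.

**(K)** If $\kappa^{-k}\le3e^{3\delta}Hv_M/\theta$, then $k+L\le K$, and $n$ growing arms started at $u_k$ can together contribute at least $(1-\delta)H\kappa^{-k}$.

*Step 1: the index increases strictly along a blocking arm.* Suppose $I(b_{j+1})\le I(b_j)$ for some $j<M$. Start $N$ blocking arms at $b_j$, and let $N\to\infty$ with $\varepsilon$ fixed. In any fixed period, the number of available unplayed arms tends to infinity in probability. So for every fixed $t$, with probability tending to one, no arm is played twice before time $t$ and no reward is collected. Hence $J^I\to0$, whereas $J^*\ge\theta v_j$ by (12). This contradicts $\rho_C(I;\theta,\gamma)\ge1/H$. Thus
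$$I(b_0)<I(b_1)<\dots<I(b_M).$$

*Step 2: the thresholds are bounded.* Define
$$a_j=\max\{\kappa^{-k}:I(u_k)<I(b_j)\},\qquad\varphi_j=\max(\delta,\ a_j/v_j),$$
with $a_j=0$ if the set is empty. From now on, each instance contains $m$ blocking arms started at a common state $b_j$. If $a_j>0$, a *follower* is a growing arm started in the state with reward $a_j$.

By Step 1, a follower cannot be played before the first period $\zeta$ in which all blocking arms are unavailable. This time is independent of the follower's availability, and $\mathbb E\gamma^\zeta\le q^m/(1-\gamma)=o(1)$. Hence
$$\text{each follower contributes at most }o(1)\,a_j.\tag{14}$$

An instance may also contain one more growing arm, the *leader*. Let $\Omega$ be the event that the following hold for all integers $0\le t\le(M+L)/\theta$. Conditions on the leader are omitted if there is none.

(i) Some blocking arm is available in period $t$.

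(ii) For each blocking arm and for the leader, the number of periods before $t$ in which it is available is within $\varepsilon^{-2/3}$ of $\theta t$.

(iii) For each blocking arm, the number of periods before $t$ in which both it and the leader are available is within $\varepsilon^{-2/3}$ of $\theta^2t$.

Hoeffding's inequality and a union bound over $O(\varepsilon^{-2})$ events give $\mathbb P(\Omega)=1-o(1)$. At most one reward is collected per period. So if no blocking arm is in $b_M$ before time $t_*$ on $\Omega$, then
$$\text{the blocking arms together contribute at most }v_M\gamma^{t_*}+o(1).\tag{15}$$

If $a_j>0$, consider the instance with one follower and no leader. By (ii), we may take $t_*=(M-j-\varepsilon^{-2/3})/\theta$. Then (14) and (15) give $J^I\le2v_j+o(1)a_j$. On the other hand, $J^I\ge J^*/H\ge\theta a_j/H$. For small $\varepsilon$, it follows that
$$\delta\le\varphi_j\le3H/\theta,\qquad0\le j\le M.\tag{16}$$

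*Step 3: a window in which the threshold is stable.* There is $j\le M-L$ such that
$$\varphi_i\le e^\delta\varphi_j,\qquad j\le i\le j+L.\tag{17}$$
Otherwise, starting from $j=0$, we could make $P$ successive jumps of length at most $L$, each multiplying $\varphi$ by more than $e^\delta$. This would give a value above $\delta e^{P\delta}>3H/\theta$, contrary to (16).

*Step 4: the instance.* Fix $j$ as in (17), and put $a=\varphi_jv_j$. Start $m$ blocking arms at $b_j$. Start the leader in the lowest state whose reward is at least $e^{2\delta}a$. For small $\varepsilon$, this state exists and its reward is at most $e^{3\delta}a$, by (16) and the choice of $K$. If $\varphi_j>\delta$, add $n$ followers.

If $\varphi_j>\delta$, then $a=a_j$, and (K) applies to the followers. If $\varphi_j=\delta$, then (12) gives $J^*\ge\theta a/\delta\ge Ha$. In both cases,
$$J^*\ge(1-\delta)Ha.\tag{18}$$

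We claim that on $\Omega$ the index policy plays the leader in every period $t<L$ in which it is available. Suppose this holds before $t$. By (ii) and (K), the leader's reward at time $t$ is at least
$$e^{2\delta}a\,\kappa^{-(\theta t-\varepsilon^{-2/3})}=a\exp\big(2\delta+q\varepsilon t+o(1)\big).$$

Each blocking arm has been played only when the leader was unavailable. By (ii) and (iii), its state $b_i$ satisfies $i\le j+\theta qt+2\varepsilon^{-2/3}$. Also $i+1\le j+t+1\le j+L$. By (17),
$$a_{i+1}\le e^\delta\varphi_jv_{i+1}\le a\exp\big(\delta+q\varepsilon t+o(1)\big).$$
So the leader's reward exceeds $a_{i+1}$. By the definition of $a_{i+1}$, the leader's index is at least $I(b_{i+1})$, which exceeds $I(b_i)$. By (i), no follower has moved, so every follower has index below $I(b_j)$. The leader has strictly the largest index, and the claim follows by induction.

By the claim and (iii), on $\Omega$ each blocking arm misses at least $\theta^2L-\varepsilon^{-2/3}$ opportunities before time $L$. For $L\le t\le(M+L)/\theta$, it is therefore played at most $\theta t-\theta^2L+2\varepsilon^{-2/3}$ times before $t$. It cannot be in $b_M$ before time $L$, since $j\le M-L$. So (15) applies with
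$$t_*=\frac{M-j-2\varepsilon^{-2/3}}\theta+\theta L.$$
Since $1\le v_j\le a/\delta$, the blocking arms contribute at most
$$v_je^{-\theta T+o(1)}+o(1)\le(\delta+o(1))\,a.$$

The leader contributes at most $e^{3\delta}a$. The followers contribute $o(1)a$ by (14). Hence $J^I\le(e^{3\delta}+2\delta)a$ for small $\varepsilon$. With (18), this proves (11). ∎

### A.4. Proof of Proposition 5.2

Fix $\delta,T>0$. Write $\gamma=e^{-\varepsilon}$, $L=\lceil T/\varepsilon\rceil$, and $\beta=\gamma\theta/(1-\gamma q)$. For an arm with availability probability $\theta$, we have $\mathbb E\gamma^{t_k}=\beta^k$. Also $\ln(1/\beta)=\varepsilon/\theta+O(\varepsilon^2)$.

Arm 1 is always available. It pays nothing in its first $L$ plays and $\gamma^{-L}$ in each later play. After $i\le L$ plays, its Whittle index is $\gamma^{-i}$. Playing only this arm gives $J^*\ge1$.

Arm 2 has availability probability $\theta$. It pays nothing in its first $L$ plays and $e^\delta\beta^{-L}$ in each later play. Taking $\tau=\infty$ in (2) shows that after $k\le L$ plays its Whittle index is at least $e^\delta\beta^{-k}$. Under any policy, it contributes at most
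$$(1-\gamma)\cdot\frac\theta{1-\gamma q}\cdot\frac{e^\delta}{1-\beta}=\theta e^\delta.$$

With probability $1-o(1)$, for every $t\le L$, arm 2 is available in at least $\theta t-\varepsilon^{-2/3}$ of the periods before $t$. On this event, suppose that arm 2 has been played at every opportunity before some $t<L$. Its index is then at least $\exp(\delta+\varepsilon t-o(1))$, while that of arm 1 is at most $e^{\varepsilon t}$. By induction, for small $\varepsilon$, arm 2 is played at every opportunity before time $L$.

On this event, the rewards of arm 1 are delayed by at least $\theta L-\varepsilon^{-2/3}$ periods. On every path, its normalized discounted reward is at most one. Therefore
$$J^W\le\theta e^\delta+e^{-\theta T}+o(1).$$
Let $\varepsilon\downarrow0$, and then let $T\to\infty$ and $\delta\downarrow0$. ∎

### A.5. Proof of Proposition 6.1

The bound is trivial for $\theta>1/4$, so let $\theta\le1/4$. Put $m=\lfloor\theta^{-1/2}\rfloor\ge1/(2\sqrt\theta)$ and $\gamma=e^{-\varepsilon}$. All $o(1)$ terms refer to $\varepsilon\downarrow0$ and are uniform in $I$.

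For $1\le i\le m$, an arm of type $i$ is a deterministic chain with two phases. The *slow phase* consists of $\lceil i\theta/\varepsilon\rceil$ plays, with availability probability $\theta$. The *fast phase* follows and consists of $\lceil1/\varepsilon\rceil$ plays, with availability probability one. The last fast play pays $e^i/(1-\gamma)$, and the arm then enters an always available absorbing state. All other plays pay nothing. A payment at time $t$ thus adds $e^{i-\varepsilon t}$ to the normalized discounted reward.

Given $I$, let $i_*$ be a type whose initial state has the largest index. The instance consists of $N_*=\lceil\varepsilon^{-2}\rceil$ arms of type $i_*$ and one arm of each other type, all in their initial states.

*The index policy.* Fix $T>0$. By Hoeffding's inequality, with probability $1-o(1)$ at least $\theta N_*/2$ unplayed arms of type $i_*$ are available in each period before $T/\varepsilon$. In such a period, an unplayed arm of another type is chosen with probability at most $2m/(\theta N_*)$. So with probability $1-o(1)$, only type $i_*$ is played before $T/\varepsilon$.

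By Hoeffding's inequality and a union bound, with probability $1-o(1)$ no arm of type $i_*$ leaves its slow phase before time $i_*/\varepsilon-\varepsilon^{-2/3}$.

Every payment requires at least $1/\varepsilon$ fast plays. On these two events, the $l$th payment, if it occurs before $T/\varepsilon$, therefore occurs no earlier than $(i_*+l-o(1))/\varepsilon$. Such payments add up to at most $(1+o(1))\sum_{l\ge1}e^{-l}$.

On every path, the $l$th payment occurs no earlier than $l/\varepsilon-1$. Hence the normalized discounted reward is bounded, and the exceptional events contribute $o(1)$. For the same reason, payments from time $T/\varepsilon$ onward add up to at most $e^{m+\varepsilon}\sum_{l\ge1}e^{-\max(l,T)}$. Letting $\varepsilon\downarrow0$ and then $T\to\infty$, we obtain
$$J^I\le\frac1{e-1}+o(1).$$

*A better policy.* Select one arm of each type. Give top priority to the selected arms that are in their slow phase. Next come the selected arms in their fast phase, lowest type first, and then all other arms.

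Put $z=q^m$. In every period, a selected arm in its slow phase is played with conditional probability at least $\theta z$. The lowest selected type in its fast phase is played with conditional probability at least $z$.

By the law of large numbers, the following hold with probability $1-o(1)$. The selected arm of type $i$ leaves its slow phase by time $(i/z+o(1))/\varepsilon$. By induction on $i$, the lower selected types have paid by then, and so type $i$ pays by time $((i+1)/z+o(1))/\varepsilon$.

Since $z\ge1-\sqrt\theta\ge1/2$, we have $1/z\le1+2\sqrt\theta$. Therefore
$$\frac{i+1}z\le i+1+2(m+1)\sqrt\theta\le i+4.$$
Thus $J^*\ge me^{-4}-o(1)$, and
$$\frac{J^I}{J^*}\le\frac{e^4}{(e-1)m}+o(1)\le64\sqrt\theta+o(1).\qquad∎$$
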